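# Selection or Combination, Procedure or Model: Four Minimax Rates for Candidates Fitted on the Full Sample

Claude

*Autonomous unpublished manuscript*

**Abstract.** An analyst who fits $D$ procedures to all $n$ observations may select one fit or combine them, and may aim to match the best procedure or the best fitted model. We determine the worst-case price of all four tasks for arbitrary procedures, with no stability assumption. The setting is squared-error regression with bounded predictions, a bounded regression function and sub-Gaussian errors. The feature distribution is known, and the responses are noisy enough to be imitated within a fixed chi-square divergence. With $\omega=\min\{1,(\log D)/\sqrt n\}$, matching the best procedure costs order $\omega$ by combination and $\omega^{1/2}$ by selection. Matching the best fitted model costs order $\omega^{1/2}$ by combination and $\omega^{1/4}$ by selection. In particular, choosing between two models fitted on the same data has minimax regret of order $n^{-1/8}$. Explicit cross-validation algorithms attain these rates, and one construction, with artificial responses, gives all four lower bounds. A polynomial gap between the two benchmarks also occurs in a sparse linear model with ordinary label flips.

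**Keywords:** model selection · model averaging · cross-validation · refitting · minimax regret

## 1 Introduction

Cross-validation compares procedures on part of the data, but the model put into use is normally refitted on all of it. Cross-Validated Procedure Averaging (CVPA), proposed by Zhang and Rolling [20] and related to the method of [10], follows this pattern: it averages the refitted winners of many splits. Zhang and Rolling organize their discussion around two distinctions, selection versus combination and procedure versus model. We ask how much each distinction matters once the candidates have used every observation.

*Challenge 1: Selecting Among Refitted Candidates.* For $D$ fixed functions and $n$ fresh observations, selection loses order $\sqrt{(\log D)/n}$ in the worst case, while combination loses order $(\log D)/n$ [9,18]. After refitting there are no fresh observations. Moreover, a procedure may behave differently at size $n$ than at any smaller size.

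*Challenge 2: The Best Procedure or the Best Model.* The best procedure has the smallest error on average over samples. The best model has the smallest error among the fits obtained from the sample in hand. The distinction is well known [5,13], but it disappears for fixed functions, so the classical rates do not measure it.

*Limitations of Existing Work.* General guarantees for hold-out and its averages compare with candidates trained on fewer than $n$ observations; see [14,19]. Sharp results without splitting cover projection and affine estimators [2,12,15], and selection by Stein's risk estimate has been analyzed for Lipschitz estimators [3]. For arbitrary procedures, Luo and Barber [13] show that assumption-free tests of risk have little power unless much more than $n$ observations are available. None of these results determines the price of selecting among arbitrary full-sample fits.

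*Our Approach: Validate Along a Chain of Pseudo-samples.* We hold out a few observations and put synthetic ones in their places, so every candidate is always fitted at size $n$. Repeating this produces a chain of pseudo-samples, along which we learn in reverse order, finishing at the real data. Under Assumptions 1 and 2 below, with the noise constant $K$ fixed, the minimax regrets have the following orders, where $\omega=\min\{1,(\log D)/\sqrt n\}$.

| | Best procedure | Best fitted model |
|---|---|---|
| Combination | $\omega$ | $\omega^{1/2}$ |
| Selection | $\omega^{1/2}$ | $\omega^{1/4}$ |

Each of the two distinctions thus costs exactly one square root. Our main concern is the selection row, especially the exponent $1/4$ in its last entry. We prove the combination row too, since the comparison depends on it.

Section 2 defines the problem and the algorithms. Section 3 proves the upper bounds and Sect. 4 the matching lower bounds. Section 5 treats a sparse linear model, and Sect. 6 discusses what remains open.

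## 2 Proposed Methods

### 2.1 Problem Setup and Definitions

The sample $\mathbf Z$ consists of $n$ independent observations from the law $P$ of $(X,Y)$, where
$$Y=f(X)+\varepsilon,\qquad E(\varepsilon\mid X)=0.$$
Norms and inner products are those of $L^2(P_X)$. The excess prediction error of a function $g$ is $L(g)=\|g-f\|^2$.

**Assumption 1.** $|f|\le1$, and $E(e^{t\varepsilon}\mid X)\le e^{t^2/2}$ for all real $t$.

**Assumption 2.** The analyst knows $P_X$, a conditional law $\nu(dy\mid x)$ and a constant $K\ge1$ such that $Q=P_X\otimes\nu$ satisfies $\chi^2(Q\|P)\le K$.

Other bounds in Assumption 1 are handled by rescaling. For $N(0,\sigma^2)$ errors, $\nu=N(0,\sigma^2)$ gives $\chi^2(Q\|P)\le e^{1/\sigma^2}-1$. Binary responses whose probabilities are bounded away from 0 and 1 also qualify. The number of features is unrestricted.

**Definition 1.** *A procedure $\delta$ is a measurable map from samples of size $n$ to functions with values in $[-1,1]$. The function $\delta(\mathbf Z)$ is its fitted model.*

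Clipping to $[-1,1]$ never increases $L$, so any regression method can be put in this form. Fix procedures $\delta_1,\dots,\delta_D$, with $D\ge2$.

**Definition 2.** *A combination rule returns $\sum_jw_j\delta_j(\mathbf Z)$, where the probability vector $w$ depends on $\mathbf Z$ and on independent randomness. A selection rule is a combination rule with only one nonzero weight.*

### 2.2 Procedure and Model Benchmarks

The two regrets of an estimator $\widehat f$ are
$$\mathrm{Reg}_{\rm proc}(\widehat f)=EL(\widehat f)-\min_jEL(\delta_j(\mathbf Z)),$$
$$\mathrm{Reg}_{\rm mod}(\widehat f)=EL(\widehat f)-E\min_jL(\delta_j(\mathbf Z)).$$
The minimax regret is obtained by taking the supremum over $P$ satisfying the assumptions, then the infimum over rules of the given type, and finally the supremum over $P_X$, $\nu$ and the procedures. Write
$$a=\sqrt{K/n},\qquad \alpha=a\log(eD).$$
No rule has regret above 4, so in defining the algorithms we assume $\alpha\le1$.

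### 2.3 The Algorithms

Both algorithms use the following operation on a sample $\mathbf z$. Fix $k$ disjoint blocks of $\lfloor n/k\rfloor$ positions. In each block, remove a uniformly chosen observation and put an independent draw from $Q$ in its place. We call this a *$k$-exchange*. It returns a pseudo-sample $\mathbf z'$ and the $k$ removed observations $\mathbf v$. Hiding synthetic observations among real ones is the device of sample amplification [1], which is related to Le Cam's study of additional observations [11].

The recursions below use fresh randomness at each level.

**Algorithm P (best procedure).** A *state* is a vector $u\in\mathbb R^D$ whose weights $w_j=e^{-u_j}/D$ sum to one. Put $\varphi(x)=x+ax_+^2$ and $u^0(\mathbf z)=0$. Given a rate $\eta>0$, compute $u^{t+1}(\mathbf z)$ as follows.

1. *Exchange.* Apply a 1-exchange to $\mathbf z$, obtaining $\mathbf z'$ and $(x,y)$.
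2. *Validation.* Compute $u'=u^t(\mathbf z')$ and the losses $\ell_j=(y-\delta_j(\mathbf z')(x))^2$.
3. *Update.* Let $u^{t+1}(\mathbf z)$ be the state $u$ such that, for some $c\in\mathbb R$,
$$\varphi(u_j)=u_j'+\eta\ell_j-c,\qquad j=1,\dots,D.\tag{1}$$

This state exists and is unique, because the total weight defined by (1) increases continuously and strictly from 0 to $\infty$ with $c$. The update is exponential weighting with a pull toward equal weights, in the spirit of [7].

Draw $\tau$ uniformly from $\{0,\dots,B-1\}$, where $B=\lceil2/a\rceil$, and let $w$ be the weights of $u^\tau(\mathbf Z)$. For combination, take $\eta=1/16$ and return $\sum_jw_j\delta_j(\mathbf Z)$. For selection, take $\eta=\sqrt\alpha$ and return $\delta_j(\mathbf Z)$ with probability $w_j$.

**Algorithm M (best fitted model).** The index of the best model may change along the chain, so this algorithm carries a pilot estimate $g^t$ of $f$ in place of weights. Start from $g^0(\mathbf z)=0$.

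For combination, let $h^t(\mathbf z)$ be the projection of $g^t(\mathbf z)$ on the convex hull of the $\delta_j(\mathbf z)$, and take $\lambda=1$. For selection, let $h^t(\mathbf z)$ be a fit $\delta_j(\mathbf z)$ nearest to $g^t(\mathbf z)$, and take $\lambda=\frac52\alpha^{1/4}$. In both cases set
$$q_j^t(\mathbf z)=\operatorname{clip}_{[-1,1]}\big(g^t(\mathbf z)+\lambda\{\delta_j(\mathbf z)-h^t(\mathbf z)\}\big).$$
Compute $g^{t+1}(\mathbf z)$ as follows.

1. *Exchange.* Apply a $k$-exchange to $\mathbf z$, with $k=\lceil\sqrt\alpha/a\rceil\le n$.
2. *Validation.* For $i=1,\dots,k$, form probability weights $w^{(i)}_j$ proportional to $e^{-C_{ij}/16}$. Here $C_{ij}$ is the total squared error of $q_j^t(\mathbf z')$ on the first $i-1$ removed observations.
3. *Update.* Set $g^{t+1}(\mathbf z)=k^{-1}\sum_{i,j}w_j^{(i)}q_j^t(\mathbf z')$.

Return $h^\tau(\mathbf Z)$, with $\tau$ uniform on $\{0,\dots,B-1\}$ and $B=\lceil\alpha^{-1/2}\rceil$. Steps 2 and 3 are the progressive mixture rule [4,9,19]. Correcting a predictor along directions that correlate with its residual is the potential argument used in multicalibration [6].

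Unrolling either recursion gives one chain of fewer than $B$ pseudo-samples. Algorithm P therefore fits each candidate $O(n^{1/2})$ times, and Algorithm M does so $O(n^{1/4})$ times.

## 3 Properties of the Algorithms

**Theorem 1.** *Suppose Assumptions 1 and 2 hold and $\alpha\le1$. For arbitrary procedures $\delta_1,\dots,\delta_D$:*

1. *Algorithm P has $\mathrm{Reg}_{\rm proc}\le20\alpha$ for combination and $\mathrm{Reg}_{\rm proc}\le11\alpha^{1/2}$ for selection.*
2. *Algorithm M has $\mathrm{Reg}_{\rm mod}\le25\alpha^{1/2}$ for combination and $\mathrm{Reg}_{\rm mod}\le20\alpha^{1/4}$ for selection.*

### 3.1 Two Lemmas

**Lemma 1.** *Let $(\mathbf Z',\mathbf V)$ be a $k$-exchange of $\mathbf Z$. Then $\mathbf V\sim P^k$ is independent of $\mathbf Z'$, and the laws of $\mathbf Z'$ and $\mathbf Z$ are within $ka$ in total variation. If $k=1$, then $\mathbf Z'$ has a density $1+H$ relative to $P^n$, with $EH=0$ and $EH^2\le a^2$, and the distance is at most $a/2$.*

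*Proof.* The first claim follows by conditioning on the chosen positions. After the exchange, a block of size $n'=\lfloor n/k\rfloor\ge n/(2k)$ has density
$$1+\frac1{n'}\sum_{i=1}^{n'}\Big(\frac{dQ}{dP}(Z_i)-1\Big)$$
relative to $P^{n'}$. Its chi-square divergence, and hence its Kullback–Leibler divergence, is at most $K/n'$. Summing over blocks gives at most $2k^2a^2$, and Pinsker's inequality gives the bound $ka$. For $k=1$ the distance equals $E|H|/2\le a/2$. ∎

The next inequality is of the kind used in [9].

**Lemma 2.** *Let $q_1,\dots,q_D$ be fixed functions into $[-1,1]$ and let $w$ be a fixed probability vector. Put $\bar q=\sum_jw_jq_j$ and $\ell_j=(Y-q_j(X))^2$. For $\eta=1/16$,*
$$\eta E(Y-\bar q(X))^2\le-E\log\sum_jw_je^{-\eta\ell_j}.$$

*Proof.* Condition on $X$ and write $d_j=q_j-\bar q$ and $e=f-\bar q$. By Assumption 1,
$$E\exp\{\eta(Y-\bar q)^2-\eta\ell_j\}\le G(d_j),\qquad G(d)=\exp\{2\eta ed-(\eta-2\eta^2)d^2\}.$$
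On the interval $|\bar q+d|\le1$ we have $|e-d|\le2$ and $|d|\le2$. There the derivative of the exponent is at most $4\eta+8\eta^2$ in absolute value. Since $(4\eta+8\eta^2)^2\le2(\eta-2\eta^2)$, the function $G$ is concave on this interval. Thus $\sum_jw_jG(d_j)\le G(0)=1$, and Jensen's inequality for the logarithm finishes the proof. ∎

### 3.2 Matching the Best Procedure

*Proof of Theorem 1, part 1.* Consider one update applied to $\mathbf Z$. Let $w'$ and $w$ be the weights of $u'$ and $u$, and put
$$M_t=-\log\sum_iw_i'e^{-\eta\ell_i}\ge0.$$
By (1), Jensen's inequality and $x_+^2e^{-x}\le4e^{-2}$,
$$M_t=c-\log\sum_iw_ie^{-a(u_i)_+^2}\le c+a\sum_iw_i(u_i)_+^2\le c+4e^{-2}a.$$
Fix $j$ and eliminate $c$ using (1):
$$M_t+\varphi(u_j)\le u_j'+\eta\ell_j+4e^{-2}a.\tag{2}$$

Let $U=u_j^t(\mathbf Z)$ and $F_t=E\varphi(U)$. Weights are at most one, so $U\ge-\log D$. Consequently
$$UH\le aU_+^2+\frac{H^2}{4a}+H_-\log D.$$
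By Lemma 1,
$$Eu_j'=E\{U(1+H)\}\le F_t+\frac a4+\frac a2\log D.\tag{3}$$
Together, (2) and (3) show inductively that $F_t$ and $EM_t$ are finite. Sum them over $t<B$, using $F_0=0$, $F_B\ge-\log D$ and $B\ge2/a$. This gives
$$\frac1B\sum_{t<B}E(M_t-\eta\ell_j)\le\Big(4e^{-2}+\frac14\Big)a+a\log D\le\alpha.\tag{4}$$

The removed observation is independent of $w'$ and of the fits $\delta_i(\mathbf Z')$. For combination, Lemma 2 and (4) therefore show that, on input $\mathbf Z'$, the expected error of the algorithm exceeds $EL(\delta_j(\mathbf Z'))$ by at most $16\alpha$.

For selection, the losses $\ell_i$ lie in an interval of length $1+4|Y|$. Hoeffding's lemma gives
$$\eta\sum_iw_i'\ell_i\le M_t+\frac{\eta^2}{8}(1+4|Y|)^2.$$
As $EY^2\le2$, we have $E(1+4|Y|)^2\le48$. The corresponding excess is thus at most $\alpha/\eta+6\eta=7\sqrt\alpha$.

A difference of two errors lies in $[-4,4]$. Changing the input from $\mathbf Z'$ to $\mathbf Z$ therefore adds at most $8\cdot a/2\le4\alpha$. Since $j$ was arbitrary, both bounds follow. ∎

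### 3.3 Matching the Best Fitted Model

*Proof of Theorem 1, part 2.* Condition on $\mathbf Z'$ and the functions $q_j=q_j^t(\mathbf Z')$. If $\ell_{ij}$ is the loss of $q_j$ on the $i$th removed observation, then
$$-\sum_{i=1}^k\log\sum_jw_j^{(i)}e^{-\ell_{ij}/16}
=-\log\Big(\frac1D\sum_je^{-\sum_i\ell_{ij}/16}\Big)
\le\log D+\frac1{16}\min_j\sum_i\ell_{ij}.$$
Lemma 2 and convexity bound the conditional expectation of $L(g^{t+1}(\mathbf Z))$ by $\min_jL(q_j)+16(\log D)/k$. Since $0\le L(q_j)\le4$, Lemma 1 yields
$$EL(g^{t+1}(\mathbf Z))\le E\min_jL(q_j^t(\mathbf Z))+4ka+\frac{16\log D}{k}.$$

Define the available gain $\Gamma_t=L(g^t(\mathbf Z))-\min_jL(q_j^t(\mathbf Z))$. The last inequality telescopes. Using $L(g^0)\le1$, $ka\le2\sqrt\alpha$ and $(\log D)/k\le\sqrt\alpha$, we obtain
$$E\Gamma_\tau\le\frac1B+4ka+\frac{16\log D}k\le25\sqrt\alpha.\tag{5}$$

It remains to bound regret by gain. Write $g,h,\delta_j$ for $g^t(\mathbf Z),h^t(\mathbf Z),\delta_j(\mathbf Z)$, and let $d_j=\delta_j-h$. Clipping cannot increase $L$, so for every $j$,
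$$\Gamma_t\ge2\lambda\langle d_j,f-g\rangle-\lambda^2\|d_j\|^2,$$
$$L(h)-L(\delta_j)=\|h-g\|^2-\|\delta_j-g\|^2+2\langle d_j,f-g\rangle.$$

For combination, projection gives $\|\delta_j-g\|^2\ge\|h-g\|^2+\|d_j\|^2$. With $\lambda=1$ it follows that $L(h)-\min_jL(\delta_j)\le\Gamma_t$.

For selection, $\|\delta_j-g\|\ge\|h-g\|$ and $\|d_j\|\le2$. It follows that $L(h)-\min_jL(\delta_j)\le\Gamma_t/\lambda+4\lambda$.

Take $t=\tau$ and apply (5). ∎

## 4 Optimality

**Theorem 2.** *There are absolute constants $c>0$ and $n_0$ with the following property. Let $n\ge n_0$, $D\ge2$ and $\omega=\min\{1,(\log D)/\sqrt n\}$. Let $P_X$ be uniform on $\mathcal X=\{1,\dots,2n\}$, let $\nu$ be the point mass at 0, and let $K=1$. For each statement below there are $D$ procedures for which it holds, the supremum being over $P$ satisfying Assumptions 1 and 2.*

1. *Every estimator has $\sup_P\mathrm{Reg}_{\rm proc}\ge c\,\omega$.*
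2. *Every selection rule has $\sup_P\mathrm{Reg}_{\rm proc}\ge c\,\omega^{1/2}$.*
3. *Every estimator has $\sup_P\mathrm{Reg}_{\rm mod}\ge c\,\omega^{1/2}$.*
4. *Every selection rule has $\sup_P\mathrm{Reg}_{\rm mod}\ge c\,\omega^{1/4}$.*

The rules may know the procedures completely and use unlimited computation. Theorems 1 and 2 establish the table in Sect. 1.

The proof constructs a prior on $P$ that releases information in stages. At each stage the data provide $D$ hints about the unseen responses, exactly one of which is useful. Correlated noise prevents the analyst from identifying it by checking the hints against the observed responses. Each stage reveals only a little about $f$. There can therefore be enough stages to cover the fluctuation, of order $\sqrt n$, in the number of informative observations.

### 4.1 Construction of the Prior

Throughout, $n$ is large and $c$ denotes a positive absolute constant that may change. By repeating candidates, we may assume $\log D\le\sqrt n$.

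*Responses.* Let $b(x)$, $x\in\mathcal X$, be independent fair signs. Each $x$ also carries a message, coded by a Borel injection as a number $\zeta(x)\in[0,1]$. For a small $\gamma\in(0,1/2)$, let
$$Y=b(X)\{1-\gamma\zeta(X)\}\ \text{ with probability }1/2,\qquad Y=0\ \text{ otherwise}.$$
Both assumptions hold with $K=1$. Replacing $f$ by $b/2$ changes the error of any $[-1,1]$-valued function by at most $2\gamma$. Our bounds will not depend on $\gamma$, so we may take the target to be $b/2$ and choose $\gamma$ small at the end.

Let $S$ be the set of points observed with a nonzero response, and let $m=|S|\le n$. The set $S$ is independent of the signs and messages, and the data reveal these exactly on $S$. We have $Em\ge2n(1-e^{-1/4})>0.44n$. Changing one observation changes $m$ by at most one, so $\operatorname{Var}m\le n/4$.

*Stages.* Set
$$k=\lceil3\sqrt n\rceil\ \text{ for parts 1 and 2},\qquad k=\big\lceil(\sqrt n\log D)^{1/2}\big\rceil\ \text{ for parts 3 and 4},$$
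$$s^2=\frac{\log D}{200k},\qquad r=\Big\lceil\frac nk\Big\rceil,\qquad J=\Big\lceil\frac{3\sqrt n}k\Big\rceil,\qquad m_l=\lfloor Em-\sqrt n\rfloor+(l-1)k.$$
The sample is *in stage $l$*, for $1\le l\le J$, if $m_l\le m<m_{l+1}$. By Chebyshev's inequality it is in some stage with probability at least $3/4$. The parameters satisfy
$$J=1,\ \ s^2\ge c\omega\quad\text{(parts 1, 2)};\qquad s^2\ge c\omega^{1/2}\quad\text{(parts 3, 4)}.\tag{6}$$
In both cases $Js^2\le1/50$, $r\ge2$ and $m_1-r\ge n/3$.

*Signals.* Let $\theta_1,\dots,\theta_J$ be uniform on $\{1,\dots,D\}$, and let $W_{lj}(x)$ be uniform on $[-1,1]$ for $l\le J$, $j\le D$ and $x\in\mathcal X$. These variables are independent of each other and of $b$.

Suppress $x$ and start from $\mu_1=0$. Given $\mu_l\in[-1,1]$, let $\widetilde U_{lj}\in[-1,1]$ solve
$$\widetilde U_{lj}-s(b-\mu_l)(1-|\widetilde U_{lj}|)=W_{lj}.$$
The left side is an increasing bijection of $[-1,1]$. Given $b$ and $\mu_l$, the solution has density $\{1+s(b-\mu_l)\operatorname{sign}u\}/2$. Define
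$$\rho_{lj}=\frac{\widetilde U_{lj}-W_{lj}}{2s}\in[-1,1],\qquad U_{lj}=W_{lj}+2s\rho_{lj}\mathbf 1\{j=\theta_l\},$$
$$\mu_{l+1}=\mu_l+s(1-\mu_l^2)\operatorname{sign}U_{l\theta_l}.$$

**Lemma 3.** *Condition on $\theta_1,\dots,\theta_J$. At each $x$, the vector $U_l=(U_{lj})_j$ is uniform on $[-1,1]^D$ and independent of $U_1,\dots,U_{l-1}$. Moreover, $\mu_l=E(b\mid U_1,\dots,U_{l-1})$ and $E\mu_l^2\le1/50$.*

*Proof.* Argue by induction. Given the earlier vectors, $(b,U_l)$ has joint density
$$2^{-D}\,\frac{1+b\mu_l}{2}\,\{1+s(b-\mu_l)\operatorname{sign}u_{\theta_l}\}.$$
Its sum over $b=\pm1$ is $2^{-D}$, and the conditional mean of $b$ is $\mu_{l+1}$. In particular $|\mu_{l+1}|\le1$, so the recursion is well defined. The martingale $\mu_l$ has increments at most $s$, whence $E\mu_l^2\le Js^2$. ∎

*Hints.* For every $l$ and $j$, every set $A\subset\mathcal X$ of size $r$ and every $x\in A$, put
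$$O_{ljAx}=e_lU_{lj}(x)+\rho_{lj}(x)G_{ljA}+\sqrt{1-\rho_{lj}(x)^2}\,N_{ljAx},\qquad e_l=\binom{m_l}{r-1}^{-1/2}.\tag{7}$$
All the $G$'s and $N$'s are new independent standard normal variables. Notice that $G_{ljA}$ is common to the members of $A$.

*Messages.* We arrange that the messages on $S$ reveal exactly the following items:

- the function $\mu_l$, if $m\ge m_l$;
- the hint $O_{ljAx}$, if $m\ge m_l$ and $A\setminus\{x\}\subset S$.

This is done by the secret sharing scheme of [8]. Each condition is preserved when $S$ grows. For each item and each set $C$ satisfying its condition, code the item as a point of $\mathbb R/\mathbb Z$. Give the members of $C$ shares that are uniform subject to summing to that point, with new randomness for each item and each $C$. The message of $x$ is its finite list of shares.

All the shares for $C$ determine the item, while any proper subset of them is independent uniform noise. Given $S$, the sample is therefore equivalent to $b|_S$, the revealed items and independent noise.

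### 4.2 What the Sample Reveals

Condition on a set $S$ in stage $l$, and write $\theta=\theta_l$.

First let $x\notin S$. A revealed hint at $x$ has $A\setminus S=\{x\}$, so its variable $G$ occurs in no other revealed hint. Whatever the value of $\rho$, the noise in (7) is standard normal. Hence the noise terms of all revealed hints at points outside $S$ are independent standard normal variables. They are also independent of $b$, the signals, the $\theta$'s and the noise variables with $A\subset S$.

It follows that the stage-$l$ hints at $x$ have the sufficient statistics
$$T_j(x)=\binom m{r-1}^{-1/2}\sum_{A:\,A\setminus S=\{x\}}O_{ljAx}=\kappa U_{lj}(x)+N(0,1),$$
where
$$1\le\kappa^2=\frac{\binom m{r-1}}{\binom{m_l}{r-1}}\le\exp\Big\{\frac{k(r-1)}{m_1-r}\Big\}\le e^3.\tag{8}$$

Next let $A\subset S$. Then (7) can be written as
$$O_{ljAx}=e_lW_{lj}(x)+\rho_{lj}(x)\widetilde G_{jA}+\sqrt{1-\rho_{lj}(x)^2}\,N_{ljAx},\qquad\widetilde G_{jA}=G_{ljA}+2se_l\mathbf 1\{j=\theta\}.$$
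Since $\rho_{lj}$ does not involve $\theta$, these hints depend on $\theta$ only through $\widetilde G=(\widetilde G_{jA})_{j,\,A\subset S}$.

We give the analyst $\widetilde G$ together with the following collection $\mathcal R$:

- the indices $\theta_{l'}$ and the signals $U_{l'}$ at all points, for $l'<l$;
- $b$ and $W_{l'j}$ on $S$, for $l'\le l$;
- for $A\subset S$, the variables $N_{l'jAx}$ with $l'\le l$ and $G_{l'jA}$ with $l'<l$;
- all revealed hints at points outside $S$.

The sample is a function of $(\mathcal R,\widetilde G)$ and independent noise.

For a uniform $U$ on $[-1,1]$ and $T=\kappa U+N(0,1)$, define $\psi(T)=E(\operatorname{sign}U\mid T)$. Then $E\psi(T)=0$. With $\Phi$ the standard normal distribution function,
$$\beta:=E\{\psi(T)\operatorname{sign}T\}=\int_0^1\{2\Phi(\kappa u)-1\}\,du>\frac13,\qquad E\psi(T)^2\ge\beta^2.\tag{9}$$

**Lemma 4.** *Given $S$ in stage $l$, the following hold.*

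1. *$\mathcal R$ is independent of $(\theta,\widetilde G)$. The $T_j(x)$, for $j\le D$ and $x\notin S$, are independent copies of $T$, independent of the earlier signals and indices.*
2. *For $x\notin S$,*
$$E(b(x)\mid\mathcal R,\widetilde G,\theta)=\mu_l(x)+s\{1-\mu_l(x)^2\}\psi(T_\theta(x)).\tag{10}$$
3. *Every randomized guess $\widehat\theta$ based on $(\mathcal R,\widetilde G)$ satisfies $\Pr(\widehat\theta=\theta\mid\mathcal R)\le0.85$.*

*Proof.* Given $\theta_1,\dots,\theta_l$, the variables attached to distinct points outside $S$, the part of $\mathcal R$ attached to $S$, and $\widetilde G$ are independent. The law of the part attached to $S$ does not involve $\theta$. By Lemma 3, neither does the law of the visible variables at a point outside $S$. This and Lemma 3 give part 1.

The conditional mean of $b(x)$ given $\theta_1,\dots,\theta_l$ and $U_1(x),\dots,U_l(x)$ is $\mu_{l+1}(x)$. Averaging it over $U_l(x)$ given the hints yields part 2.

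Given $\theta$, the vector $\widetilde G$ is standard normal apart from a shift. By (8), the shift has squared length
$$v=4s^2e_l^2\binom mr=4s^2\kappa^2\,\frac{m-r+1}r\le4e^3s^2k\le\frac12\log D.$$
Its likelihood ratio against the unshifted law $P_0$ has second moment $e^v$. For fixed $\mathcal R$, two applications of the Cauchy–Schwarz inequality give
$$\Pr(\widehat\theta=\theta\mid\mathcal R)\le\frac{e^{v/2}}D\sum_jP_0(\widehat\theta=j)^{1/2}\le\frac{e^{v/2}}{\sqrt D}\le D^{-1/4}<0.85.\qquad∎$$

### 4.3 Proof of Theorem 2

We bound the prior mean of $L(\widehat f)-L(\delta_\theta(\mathbf Z))$ from below, taking $\theta=\theta_1$ when the sample is in no stage. This bounds $\sup_P\mathrm{Reg}_{\rm mod}$ from below. When $J=1$, the index $\theta$ is drawn with $P$, before the sample, so it also bounds $\sup_P\mathrm{Reg}_{\rm proc}$.

*Parts 1 and 3.* If the sample is in no stage, let every candidate be the posterior mean of $b/2$. This event contributes a nonnegative amount.

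In stage $l$, let $\delta_j(\mathbf Z)$ equal $b/2$ on $S$. Off $S$, let it be half the right side of (10) with $j$ in place of $\theta$. These functions are computable from the sample and take values in $[-1,1]$.

Now $\delta_\theta$ is the conditional mean of $b/2$ given $(\mathcal R,\widetilde G,\theta)$. The expected excess error of any $\widehat f$ is therefore $E\|\widehat f-\delta_\theta\|^2$. This is at least $E\|\delta_\theta-\sum_jp_j\delta_j\|^2$, where $p$ is the posterior of $\theta$. By Lemma 4, $p$ depends only on $\widetilde G$, and $E\sum_jp_j^2\le E\max_jp_j\le0.85$. The variables $\psi(T_j(x))$ are independent and centered, so
$$E\Big\|\delta_\theta-\sum_jp_j\delta_j\Big\|^2=\frac{s^2}{8n}\sum_{x\notin S}E\{1-\mu_l(x)^2\}^2\;E\psi(T)^2\;E\Big(1-\sum_jp_j^2\Big).$$
There are at least $n$ points outside $S$. Lemma 3 and (9) show that the right side is at least $cs^2$. Average over $S$ and apply (6).

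*Parts 2 and 4.* If the sample is in no stage, let all candidates be zero. In stage $l$, let $\delta_j(\mathbf Z)$ equal 1 on $S$ and $\operatorname{sign}T_j$ off $S$. Up to a term common to all $j$, the error $\|\delta_j-b/2\|^2$ equals $-C_j$, where
$$C_j=\frac1{2n}\sum_{x\notin S}b(x)\operatorname{sign}T_j(x).$$

Condition further on $\theta_1,\dots,\theta_l$ and the earlier signals. The summands are then independent signs. By (9) and (10), $C_j$ has conditional mean $\Delta\mathbf 1\{j=\theta\}$, where
$$\Delta=\frac{s\beta}{2n}\sum_{x\notin S}\{1-\mu_l(x)^2\}.$$
By Hoeffding's lemma and the sub-Gaussian maximal inequality,
$$E\max_j\big(C_j-\Delta\mathbf 1\{j=\theta\}\big)\le\sqrt{(\log D)/n}.$$

The variable $\Delta$ is determined by $\mathcal R$, and $E\Delta\ge s/7$. For any selected index $\widehat\theta$, Lemma 4 now gives
$$E(C_\theta-C_{\widehat\theta})\ge E\big(\Delta\mathbf 1\{\widehat\theta\ne\theta\}\big)-\sqrt{\frac{\log D}n}\ge\frac{0.15\,s}7-\sqrt{\frac{\log D}n}.$$
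Since $k\le\lceil3\sqrt n\rceil$, the last term is $O(sn^{-1/4})$, uniformly in $D$. The difference is thus at least $cs$ for large $n$. Average over $S$ and apply (6). ∎

Minimizing estimates of the errors is a selection rule, and its regret is at most twice the largest estimation error. Part 4 therefore limits every form of cross-validation.

**Corollary 1.** *For the procedures in part 4 of Theorem 2, any estimates $\widehat L_1,\dots,\widehat L_D$ computed from $\mathbf Z$ satisfy*
$$\sup_PE\max_j|\widehat L_j-L(\delta_j(\mathbf Z))|\ge\tfrac c2\,\omega^{1/4}.$$

### 4.4 The Role of Assumption 2

Neither knowledge of the features nor noise in the responses can simply be dropped. The examples use Shamir's polynomial scheme [17].

**Proposition 1.** *Let $D=2$ and let $n$ be arbitrary. If $P_X$ is unknown, there are procedures for which every combination rule has worst-case $\mathrm{Reg}_{\rm proc}\ge1/5$, even with standard normal errors. If $P_X$ is known but noiseless responses are allowed, there are procedures for which every estimator has worst-case $\mathrm{Reg}_{\rm proc}\ge1/25$.*

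*Proof.* Let $q$ be a prime tending to infinity with $n$ fixed. Let $U$ be uniform on $\mathbb F_q\setminus\{0\}$, and fix $c_1,c_2\in\mathbb F_q$. Draw $\theta$ uniformly from $\{1,2\}$, and then a uniform polynomial $\pi$ of degree at most $n$ with $\pi(0)=c_\theta$. With probability tending to one, the $n$ sampled values of $U$ are distinct. The values of $\pi$ at these points are then independent of $\theta$.

For the first claim take $c_1\ne c_2$, $X=(U,\pi(U))$ and $f=0$. Let $\delta_j(\mathbf Z)(x)=0$ if $X_1,\dots,X_n,x$ lie on the graph of a polynomial of degree at most $n$ with constant term $c_j$. Let it be 1 otherwise. Then $\delta_\theta=0$ almost surely, and the other fit equals 1 off the sample. Weights $(w,1-w)$ have average error at least $\{w^2+(1-w)^2\}/2-o(1)\ge1/4-o(1)$.

For the second claim take $X=U$ and $Y=\pi(U)/q\in[0,1)$. Let $\delta_j$ be the interpolant with constant term $c_j$, scaled in the same way. Then $EL(\delta_\theta)=o(1)$, and every estimator has average error at least $E\|\delta_1-\delta_2\|^2/4-o(1)$. If $c_1,c_2$ are independent and uniform, so are the two interpolants at any new point. Some fixed pair therefore has $E\|\delta_1-\delta_2\|^2\ge1/6-o(1)$. ∎

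The first claim applies to CVPA, which is a combination rule that uses no knowledge of $P_X$.

## 5 Application to Sparse Linear Regression

The responses in Sect. 4 carry messages in their digits. The gap between the two benchmarks does not depend on this device. It also occurs for linear procedures in a sparse linear model where the logarithm of the number of features is $o(n)$, the regime of [20].

Put
$$N=\lfloor n^{1/3}\rfloor,\qquad q=n/N,\qquad I=\tfrac34\log3-\log2,\qquad p=\lceil e^{qI}\rceil.$$
Let $X=(l,\xi)$ be uniform on $\{1,\dots,N\}\times\{-1,1\}^p$. Each block $l$ has one unknown active index $i_l\le p$. Let $Y=\xi_{i_l}$ with probability $3/4$ and $Y=-\xi_{i_l}$ otherwise.

Then $f$ is $N$-sparse and linear in the $Np$ features $\mathbf 1\{l=l'\}\xi_i$. These features are orthogonal and have squared norm $1/N$. Both assumptions hold with $\nu$ uniform on $\{-1,1\}$ and $K=1$.

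**Theorem 3.** *In this model, any two procedures can be combined with $\mathrm{Reg}_{\rm proc}=O(n^{-1/2})$. For large $n$ there are two linear procedures for which every estimator has worst-case $\mathrm{Reg}_{\rm mod}\ge cn^{-1/3}$.*

*Proof.* The first claim follows from Theorem 1. For the second we use the square-root width of the decoding threshold of a random code; compare [16].

Give the active indices independent uniform priors. Call a block *regular* if its sample size $n_l$ satisfies $|n_l-q|\le2\sqrt q$. By Chebyshev's and Markov's inequalities, at least half the blocks are regular with probability at least $1/2$. Condition on the block sizes, so that the blocks are independent.

In a regular block, a feature that agrees with the response $t$ times has posterior mass proportional to $\Lambda(t)=3^t/2^{n_l}$. The agreement counts are independent. Their law is $P_1=\mathrm{Bin}(n_l,3/4)$ for the active feature and $P_0=\mathrm{Bin}(n_l,1/2)$ for the others, and $P_1(t)=\Lambda(t)P_0(t)$. By Stirling's formula,
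$$P_1(t)\ge c/\sqrt q\qquad\text{when }|t-3n_l/4|\le2\sqrt q.\tag{11}$$

Let $W$ be the sum of $\Lambda$ over the inactive features, and let $t_0=\lfloor3n_l/4-\sqrt q\rfloor$. Since $\log\Lambda(t_0)\le qI-0.8\sqrt q$, (11) gives $(p-1)P_0(t_0)\to\infty$. Also $EW=p-1$. Hence $\Lambda(t_0)\le W\le4p$ with probability at least $1/2$.

On this event, the integer $t$ with $W\le\Lambda(t)<3W$ lies in the range of (11). The active count is independent of $W$, so it equals this $t$ with probability at least $c/\sqrt q$. The largest posterior mass in the block then lies in $[1/2,3/4]$. Call a block with this last property *tied*. Because $N/\sqrt q\to1$, a tied block exists with probability at least $c$.

If there is no tied block, let both procedures return the posterior mean of $f$. Otherwise, let $\mathcal E$ be the event that the posterior mode of the first tied block is its active index. Put
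$$\delta_1(\mathbf Z)=E(f\mid\mathbf Z,\mathcal E),\qquad\delta_2(\mathbf Z)=E(f\mid\mathbf Z,\mathcal E^c).$$
Both fits are linear. The modal feature has coefficient $1/2$ in the first and 0 in the second, so $\|\delta_1-\delta_2\|^2\ge1/(4N)$.

Write $w=\Pr(\mathcal E\mid\mathbf Z)\in[1/2,3/4]$, and consider the oracle that uses $\delta_1$ on $\mathcal E$ and $\delta_2$ otherwise. The posterior expected error of any estimator exceeds that of this oracle by at least
$$w(1-w)\|\delta_1-\delta_2\|^2\ge\frac{3}{64N}.$$
The best fitted model is at least as good as the oracle, which proves the claim. ∎

## 6 Discussion

Under Assumptions 1 and 2, arbitrary procedures can be fitted to all the data and still be selected or combined with vanishing regret whenever $\log D=o(\sqrt n)$. Theorem 2 shows that this range cannot be enlarged. Within it, selecting costs one square root relative to combining, and aiming at the best model costs another. This gives quantitative support to the preference in [20] for combining at the level of procedures, which is the cheapest of the four tasks.

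The results are worst-case bounds in expectation, and regular candidates such as affine estimators allow faster rates [2]. Sharpness is proved over the whole class of noise laws in Assumption 2. We do not claim it for each particular law, such as Gaussian errors. For label flips with $D=2$, our results place the price of matching the best model by combination between $n^{-1/3}$ and $n^{-1/4}$. Closing that gap, and finding how little knowledge of the feature distribution suffices, remain open.
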